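# Convex hull formulations of nearly optimal size for competitive facility location problems with limited choice rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the limited choice rule, a customer considers at most $\gamma$ of the open facilities among $n$ candidates. We study the mixed 0-1 set that models the captured share of such a customer. Chen, Zhang, Wang, Gelareh, and Dai described its convex hull for $\gamma=1$ and gave two families of facets for general $\gamma$. We give an exact linear formulation of the hull for every $\gamma$ and determine how large such a formulation must be. For $\gamma=2$, we describe the hull in the original variables and separate over it in linear time. With distinct positive utilities it has exactly $2^{n+1}-\binom{n+2}{2}$ nontrivial facets, of which the two known families contain only $O(n^3)$. For arbitrary $\gamma$ and integer utilities, we construct an extended formulation of size $n^{\lceil\gamma/2\rceil}$ times a factor polylogarithmic in the data. Finally, we prove unconditionally that the exponent $\lceil\gamma/2\rceil$ is optimal for every fixed $\gamma$.

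## 1 Introduction

A company that enters a competitive market must decide which of $n$ candidate facilities to open, knowing that its customers can also turn to an outside option. In the *limited choice rule* of Lin and Tian (2021), customer $i$ keeps the $\gamma_i$ most attractive open facilities. The customer's demand is then divided among these facilities and the outside option in proportion to their utilities. If $S\subseteq[n]$ is opened, the company captures the share

$$\Phi_i(S)=\max\left\{\frac{\sum_{j\in T}u_{ij}}{\sum_{j\in T}u_{ij}+u_{i0}}:\ T\subseteq S,\ |T|\le\gamma_i\right\},$$

where $u_{ij}\ge0$ is the utility of facility $j$ and $u_{i0}>0$ is that of the outside option. The *competitive facility location problem with limited choice rule* (CFLPLCR) maximizes a weighted sum of these shares minus the opening costs.

Mixed integer linear programming (MILP) formulations of the CFLPLCR contain, for each customer, a copy of the set

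$$\mathcal X=\{(w,x)\in\mathbb R\times\{0,1\}^n:\ w\le\Phi(\{j:x_j=1\})\},$$

where the customer index is dropped. The strongest relaxation that treats customers one at a time is given by $\operatorname{conv}(\mathcal X)$. This polyhedron is the subject of the paper.

### 1.1 Literature review

For $\gamma\ge n$, the function $\Phi$ is a concave function of a linear form. Ljubić and Moreno (2018) solved the resulting location problem with the submodular inequalities of Nemhauser and Wolsey (1981). Lifted inequalities for such sets are due to Ahmed and Atamtürk (2011) and Shi et al. (2022), and Li et al. (2026) extended them to general integer variables. These works give families of strong inequalities, but not the complete hull in general.

The closest work is Chen et al. (2024), who proved that $\Phi$ is submodular for every $\gamma$. Their hull theorem (Theorem 3.8 of the arXiv version) states that for $\gamma=1$, the variable bounds and $n$ submodular inequalities describe $\operatorname{conv}(\mathcal X)$. For general $\gamma$, they obtained two families of facets by sequential lifting. For $\gamma\ge2$, the only exact formulations we are aware of are generic ones. Enumerating the consideration sets takes about $n^\gamma$ variables, and dynamic programming takes a number proportional to the magnitude of the utilities.

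Lower bounds on formulation size go back to Yannakakis (1991). Superpolynomial bounds are known for knapsack polytopes (Pokutta and Van Vyve, 2013). Chan et al. (2016) and Kothari et al. (2017) derived bounds for constraint satisfaction problems from Sherali–Adams lower bounds, with a constant-factor loss in the exponent. These results do not identify the exponent for $\operatorname{conv}(\mathcal X)$ at a fixed $\gamma$.

### 1.2 Contributions

We extend the hull theorem of Chen et al. (2024) from $\gamma=1$ to every $\gamma$, with the optimal exponent of $n$.

- For $\gamma=2$, we describe $\operatorname{conv}(\mathcal X)$ in the original variables and give an exact $O(n)$ separation algorithm (Theorem 3.2). We count the facets and show that almost none of them are lifted submodular inequalities (Proposition 3.4).
- For every $\gamma$ and integer utilities, we give an exact extended formulation whose size is nearly linear in the number of sets of at most $\lceil\gamma/2\rceil$ facilities (Theorem 4.1). For fixed even $\gamma$, this is about the square root of the size of the enumerative formulation.
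- For every fixed $\gamma\ge3$ and $\delta>0$, we construct instances that require $n^{\lceil\gamma/2\rceil-\delta}$ inequalities, even if an error of $n^{-\gamma}$ in $w$ is allowed (Theorem 5.1).

Thus, for fixed $\gamma$ and integer utilities at most $n^\gamma$, the worst-case size of a smallest linear formulation of $\operatorname{conv}(\mathcal X)$ is $n^{\lceil\gamma/2\rceil\pm o(1)}$.

### 1.3 Organization and notations

Section 2 collects preliminaries and shows a facet that the known inequalities miss. Section 3 treats $\gamma=2$, Section 4 gives the general formulation, and Section 5 proves the lower bound. Section 6 concludes. Two proofs are deferred to the appendices.

We write $[n]=\{1,\dots,n\}$, $u(T)=\sum_{j\in T}u_j$, and $(a)^+=\max\{a,0\}$. The characteristic vector of $T$ is $x^T$, and $e_i$ is a unit vector. An *extended formulation* of a polyhedron is a system of linear equations and inequalities whose solution set projects onto it. Its *size* is its number of inequalities. A facet is *nontrivial* if its inequality involves $w$. Auxiliary symbols are local to each section.

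## 2 Problem formulation

Let $f(z)=z/(z+u_0)$, which is increasing and strictly concave for $z\ge0$. We label the facilities so that $u_1\ge\dots\ge u_n$, and we set $u_{n+1}=u_{n+2}=0$.

### 2.1 Two basic facts

**Lemma 2.1.** *A point $(w,x)\in\mathbb R\times[0,1]^n$ lies in $\operatorname{conv}(\mathcal X)$ if and only if there is a random set $T\subseteq[n]$ with $|T|\le\gamma$, $\Pr[j\in T]\le x_j$ for all $j$, and $w\le\mathbb E f(u(T))$.*

*Proof.* The point lies in the hull exactly when some random set $S$ has marginals $x$ and $w\le\mathbb E\Phi(S)$. Given $S$, let $T\subseteq S$ attain $\Phi(S)$. Given $T$, add each absent $j$ with the probability that raises its marginal to $x_j$. The resulting set $S$ satisfies $\Phi(S)\ge f(u(T))$. ∎

The second fact is a standard consequence of Farkas' lemma.

**Lemma 2.2** (Yannakakis, 1991). *Suppose that a polyhedron has an extended formulation of size $s$. For finitely many of its points and finitely many valid inequalities, the matrix of slacks is a sum of $s+1$ nonnegative matrices of rank at most one.*

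### 2.2 Weakness of the lifted submodular inequalities

Let $\rho_j(S)=\Phi(S\cup\{j\})-\Phi(S)$. The lifted submodular inequalities of Chen et al. (2024) have the forms

$$w\le\Phi(S)+\sum_{j\notin S}\rho_j(S)x_j-\sum_{j\in S}\eta_j(1-x_j),\tag{1}$$

$$w\le\Phi(S)-\sum_{j\in S}\rho_j(S\setminus\{j\})(1-x_j)+\sum_{j\notin S}\zeta_jx_j,\tag{2}$$

where $\eta_j$ and $\zeta_j$ depend on a lifting order. Call a set $T$ *tight* for an inequality if $(\Phi(T),x^T)$ satisfies it with equality. For (1), the set $S$ and all sets $S\cup\{j\}$ are tight. For (2), the set $S$ and all sets $S\setminus\{j\}$ are tight. A facet need not have either pattern.

**Example 2.3.** Let $\gamma=2$, $u_0=1$, and $(u_1,\dots,u_4)=(4,3,2,1)$. The inequality

$$60w\le39+9x_1+7x_2+4x_3+2x_4$$

is valid. Its tight sets are $\{1\}$, $\{1,4\}$, $\{2,3\}$, $\{2,4\}$, and $\{3,4\}$. Their characteristic vectors are affinely independent, so it defines a facet. No choice of $S$ and lifting order produces it.

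## 3 A complete linear description for $\gamma=2$

In this section, we define a family of inequalities and show that it completes the description of $\operatorname{conv}(\mathcal X)$ for $\gamma=2$. We then compare it with (1) and (2).

### 3.1 Nested inequalities

Put $c_{ij}=f(u_i+u_j)$ for all $i,j\in[n+2]$, including $i=j$. Intervals in this section consist of integers.

**Definition 3.1.** A *scheme* consists of indices $1\le a<m<b\le\ell\le n+1$ and a chain of intervals that grows from $[a,b]$ to $[1,\ell]$ one element at a time. Its *graph* has vertex set $[\ell]$. The edges join $m$ to every other element of $[a,b]$, and join the two ends of each interval of the chain.

The graph is connected, and its only cycle is the triangle $\{a,m,b\}$. Hence a unique $\pi\in\mathbb R^\ell$ satisfies $\pi_i+\pi_j=c_{ij}$ on all edges. Indeed, $\pi_m=(c_{am}+c_{mb}-c_{ab})/2$, and each further entry takes one subtraction. The *nested inequality* of the scheme is

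$$w\le2\pi_\ell+\sum_{j<\ell}(\pi_j-\pi_\ell)x_j.\tag{3}$$

Example 2.3 comes from $m=3$ and the chain $[2,4]\subset[1,4]\subset[1,5]$. We also need the inequality

$$w\le\sum_{j\in[n]}f(u_j)x_j,\tag{4}$$

which is valid because $f$ is subadditive.

**Theorem 3.2.** *If $\gamma=2$, then $\operatorname{conv}(\mathcal X)$ is described by $x\in[0,1]^n$, inequality (4), and the nested inequalities (3). Once the utilities are sorted, the separation problem can be solved with $O(n)$ arithmetic operations.*

Validity rests on the following lemma. Write $d_{ij}=\pi_i+\pi_j-c_{ij}$.

**Lemma 3.3.** *Every scheme satisfies (i) $d_{ij}\ge0$ for distinct $i,j\in[\ell]$, (ii) $d_{\ell\ell}\ge0$, and (iii) $\pi_j\ge\pi_\ell$ for $j<\ell$. If $u_1>\dots>u_n>0$, then (i) is strict for non-edges, and (ii) and (iii) are strict.*

*Proof.* The matrix $d$ is symmetric and vanishes on edges. Concavity of $f$ gives

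$$d_{ij}+d_{i'j'}\ge d_{ij'}+d_{i'j}\qquad(i\le i',\ j\le j'),\tag{5}$$

with strict inequality if $u_i>u_{i'}$ and $u_j>u_{j'}$. We refer to (5) as the comparison $(i,i';j,j')$.

We prove (i) along the chain, starting with $[a,b]$. For $a\le i<m$, the comparison $(a,i;m,b)$ gives $d_{ib}\ge0$. Then $(i,m;j,b)$ gives $d_{ij}\ge d_{ib}$ for all $j\in[a,b]\setminus\{m\}$. For $m<i<j\le b$, the comparison $(a,i;m,j)$ gives $d_{ij}\ge d_{aj}\ge0$.

Now suppose that (i) holds on an interval $[i,j]$ of the chain.

- If the next interval is $[i-1,j]$, then $(i-1,i;t,j)$ gives $d_{i-1,t}\ge d_{it}\ge0$ for $i<t<j$. Next, $(i-1,m;i,b)$ gives $d_{i-1,i}\ge d_{i-1,b}+d_{mi}\ge0$.
- If the next interval is $[i,j+1]$, then $(i,t;j,j+1)$ gives $d_{t,j+1}\ge d_{tj}\ge0$ for $i<t<j$. Next, $(a,j;m,j+1)$ gives $d_{j,j+1}\ge d_{a,j+1}+d_{jm}\ge0$.

The comparison $(a,\ell;m,\ell)$ yields (ii). For (iii), note that $\pi_j-\pi_\ell=d_{1j}+c_{1j}-c_{1\ell}\ge0$ for $1<j<\ell$, and $\pi_1-\pi_m=d_{1b}+c_{1b}-c_{mb}\ge0$.

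With distinct positive utilities, the two differences of $c$ in the last paragraph are positive. Moreover, the derivations of (ii) and of (i) for a non-edge each use a comparison with $i<i'$ and $j<j'$, which is then strict. ∎

*Proof of Theorem 3.2.* We first show that (3) is valid. Set $\pi_j=\pi_\ell$ for $j>\ell$. Given $S\subseteq[n]$, let $i<j$ be the two smallest elements of $S\cup\{n+1,n+2\}$. Then

$$2\pi_\ell+\sum_{t\in S}(\pi_t-\pi_\ell)\ \ge\ \pi_i+\pi_j\ \ge\ c_{\min\{i,\ell\},\min\{j,\ell\}}\ \ge\ c_{ij}=\Phi(S).\tag{6}$$

The first step uses Lemma 3.3(iii), and the second uses (i) or (ii).

Now fix $x\in[0,1]^n$. We find one of the listed inequalities and a random set $T$ as in Lemma 2.1 such that the right-hand side at $x$ equals $\mathbb E f(u(T))$. That inequality alone then decides whether $(w,x)\in\operatorname{conv}(\mathcal X)$.

If $\sum_jx_j\le1$, use (4). Take $T=\{j\}$ with probability $x_j$, and $T=\varnothing$ otherwise.

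If $\sum_jx_j>1$, put $x_{n+1}=1$ and let $\ell\ge3$ be the first index with $x_1+\dots+x_\ell>2$. Set $y_j=x_j$ for $j<\ell$ and $y_\ell=2-\sum_{j<\ell}x_j$, so that $0\le y_\ell<x_\ell$. Let $m\ge2$ be the smallest index with $y_1+\dots+y_m\ge1$. Then $m<\ell$. The sums $\sum_{j<m}y_j$ and $\sum_{j>m}y_j$ are at most $1$ and add up to $2-y_m$. Hence both are at least $1-y_m$.

Start with the interval $[i,j]=[1,\ell]$, residual masses $y$, and a budget of $1-y_m$. Repeat the following two steps.

1. Give the pair $\{i,j\}$ a probability equal to the minimum of the budget and the residuals of $i$ and $j$. Subtract it from all three.
2. If the budget is zero, stop. Otherwise, delete one end of the interval whose residual is zero.

The residual mass on each side of $m$ is always at least the budget, so $m$ remains an interior point. Let $[a,b]$ be the last interval. The residuals on $[a,b]\setminus\{m\}$ sum to $2-y_m-2(1-y_m)=y_m$. For each $j$ in this set, give the pair $\{m,j\}$ the residual of $j$ as its probability.

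The visited intervals and $m$ form a scheme. We have built a random edge of its graph with vertex marginals $y$. Let $T$ be this edge, with $n+1$ removed if present. Then

$$\mathbb E f(u(T))=\sum_{j\le\ell}\pi_jy_j=2\pi_\ell+\sum_{j<\ell}(\pi_j-\pi_\ell)x_j.$$

Computing the scheme and $\pi$ takes $O(n)$ operations. ∎

### 3.2 Strength of the nested inequalities

The next proposition shows that, for distinct positive utilities, none of the inequalities (3) and (4) can be dropped. Its proof is in Appendix A.

**Proposition 3.4.** *Let $\gamma=2$. Inequality (4) and all nested inequalities define facets. If $u_1>\dots>u_n>0$, these facets are distinct, and there are exactly $2^{n+1}-\binom{n+2}{2}$ of them. In that case at most $1+2\binom{n+1}{3}$ of them have the form (1) or (2).*

**Remark 3.5.** The procedure above adapts the northwest-corner rule for Monge matrices (Hoffman, 1963) to the condition that a facility cannot be paired with itself. There are $2^{\ell-1}-\ell$ schemes for each $\ell$. This is the normalized volume of the second hypersimplex, whose triangulations were studied by De Loera et al. (1995).

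## 4 An extended formulation for general $\gamma$

In this section, the utilities are integers. Rational utilities can be scaled to integers without changing $\Phi$.

**Theorem 4.1.** *Let $k=\lceil\gamma/2\rceil$, $N=\sum_{i=0}^k\binom ni$, and $U=\sum_{j=0}^nu_j$. Then $\operatorname{conv}(\mathcal X)$ has an extended formulation with $O(N\log^{10}(NU))$ variables and inequalities. The implied constant is absolute.*

We split each consideration set into two halves, in the spirit of Horowitz and Sahni (1974). Pairing the halves is a transportation problem, and the main task is to formulate it without a variable for every pair.

### 4.1 Slacks of a transportation problem

Consider real functions on the grid $\Gamma=\{0,\dots,r\}\times\{0,\dots,s\}$, and let $M=r+s+2$. Write $F\equiv F'$ if $F-F'$ is *additive*, that is, of the form $\alpha_i+\beta_j$. A *staircase* $P$ is a path from $(0,0)$ to $(r,s)$ in which each step increases one coordinate by one. We use two operations on a function $F$.

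- $S_PF$ is the unique function that vanishes on $P$ and satisfies $S_PF\equiv F$. It exists and is unique because each step of $P$ determines one new $\alpha_i$ or $\beta_j$. The map $S_P$ is linear.
- $F^P(i,j)$ is the value of $F$ at the point of $P$ whose coordinates sum to $i+j$. Thus $F^P$ depends only on $i+j$, and $F-F^P$ vanishes on $P$.

A family of functions indexed by staircases has *nonnegative rank* at most $R$ if it lies in a cone generated by $R$ nonnegative functions. This rank is subadditive. It does not increase when the family is multiplied by a fixed nonnegative function.

The first lemma is the sorting network argument of Goemans (2015), written in terms of slacks.

**Lemma 4.2.** *There are $O(M\log^2M)$ nonnegative functions whose cone contains $S_P(-g(i+j))$ for every staircase $P$ and every convex sequence $g$.*

*Proof.* Write $S_P(-g(i+j))=\alpha_i+\beta_j-g(i+j)$. Let $v\in\mathbb R^{r+s}$ list the increments of $\alpha$ and of $\beta$. The increment belonging to the $t$-th step of $P$ is $g(t)-g(t-1)$. By convexity, $g(t)-g(0)$ is therefore the sum of the $t$ smallest entries of $v$.

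Let $z\in\{0,1\}^{r+s}$ mark the first $i$ increments of $\alpha$ and the first $j$ increments of $\beta$. Then

$$\alpha_i+\beta_j-g(i+j)=\langle v,z\rangle-\langle v^\uparrow,z^\downarrow\rangle,$$

where the arrows denote increasing and decreasing rearrangement.

Take a sorting network with $O(M\log^2M)$ comparators (Batcher, 1968). Run it on both vectors, sorting $v$ increasingly and $z$ decreasingly. If the two inputs of a comparator differ by $\Delta v$ and $\Delta z$, it decreases the inner product by

$$(\Delta v\,\Delta z)^+=(\Delta v)^+(\Delta z)^++(-\Delta v)^+(-\Delta z)^+.$$

Sum over all comparators. The functions $(\pm\Delta z)^+$ depend only on $(i,j)$, and their coefficients depend only on $P$ and $g$. ∎

Our costs are not functions of $i+j$. We express a Taylor polynomial of the cost through Lemma 4.2, and reserve a small part of its slack to absorb the remainder exactly.

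**Lemma 4.3.** *Let $0\le a_0<\dots<a_r$, $b_0>\dots>b_s\ge0$, and $z\ge2$ be integers with $a_r+b_0\le z/2$. Put $\zeta(i,j)=(a_i+b_j)/z$ and $F=1/(1-\zeta)$. Then the family $(S_PF)_P$ has nonnegative rank $O(M\log^2M\log^6z)$.*

*Proof.* Let $L=\lceil\log_2z\rceil$ and $\eta=2/z^2$. Choose an integer $d\ge3$ with $d=O(L)$ such that $\theta=2^{2-d}$ and $R=2L(d+1)$ satisfy

$$\theta(2R+1)\le\eta.\tag{7}$$

Write $F=F_1+F_2$, where

$$F_1=\sum_{m=0}^{d-1}\zeta^m+\eta\,ij,\qquad F_2=E-\eta\,ij,\qquad E=\frac{\zeta^d}{1-\zeta}\in[0,\theta/2].$$

*Step 1: the polynomial part.* A *counting product* is a function $-\sigma(i)\tau(j)$, where $\sigma(i)=|I\cap[i]|$ and $\tau(j)=|J\cap[j]|$ for fixed sets $I$ and $J$. The map $(\sigma,\tau)$ sends every staircase onto a staircase of a grid that is no larger than $\Gamma$. Moreover, $-\sigma\tau\equiv-(\sigma+\tau)^2/2$. Apply Lemma 4.2 on that grid and compose with $(\sigma,\tau)$. This shows that the family $S_P(-\sigma\tau)$ has nonnegative rank $O(M\log^2M)$.

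Let $\varphi$ be a nondecreasing and $\psi$ a nonincreasing integer sequence, with increments of absolute value below $2^{dL}$. Expanding the increments in binary gives

$$\varphi_i=\varphi_0+\sum_{t=0}^{dL-1}2^t|I_t\cap[i]|,\qquad\psi_j=\psi_0-\sum_{t=0}^{dL-1}2^t|J_t\cap[j]|$$

for suitable sets $I_t$ and $J_t$. Up to an additive function, $\varphi_i\psi_j$ is thus a nonnegative combination of $(dL)^2$ counting products.

The polynomial $\sum_{m<d}\zeta^m$ is a nonnegative combination of at most $d^2$ monomials in $a_i$ and $b_j$, each of the form $\varphi_i\psi_j$. The monomial $a_ib_j$ has coefficient $\eta$, and

$$a_ib_j+ij=(a_i-i)\,b_j+i\,(b_j+j).$$

Both terms on the right also have the form $\varphi_i\psi_j$. Hence the family $S_PF_1$ has nonnegative rank $O(d^4L^2M\log^2M)$.

*Step 2: the remainder.* We have

$$E-E^P=(\zeta-\zeta^P)\left[\sum_{m=0}^{d-1}\frac{\zeta^m(\zeta^P)^{d-1-m}}{1-\zeta}+\frac{(\zeta^P)^d}{(1-\zeta)(1-\zeta^P)}\right].$$

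Since $0\le\zeta\le1/2$, each of the $d+1$ terms in the bracket equals $\theta GH^P$ for fixed functions $G,H:\Gamma\to[0,1]$. Also, $\zeta$ is a combination, with weights in $[0,1]$, of the $2L$ binary digits of $a_i$ and $b_j$. Therefore

$$E-E^P=\theta\sum_{\nu=1}^RG_\nu H_\nu^P(\chi_\nu-\chi_\nu^P),$$

where $G_\nu,H_\nu:\Gamma\to[0,1]$, and each $\chi_\nu$ is a 0-1 function of $i$ alone or of $j$ alone. None of $G_\nu,H_\nu,\chi_\nu$ depends on $P$.

Put $Q_P=S_P(-(i+j)^2)=2S_P(-ij)$. As $E-E^P$ vanishes on $P$,

$$S_PF_2=\theta\sum_{\nu=1}^R\Big[Q_P+G_\nu H_\nu^P(\chi_\nu-\chi_\nu^P)\Big]+S_P\Big(E^P-\big(\tfrac\eta2-\theta R\big)(i+j)^2\Big).\tag{8}$$

As a sequence in $t=i+j$, the function $(\eta/2-\theta R)t^2-E^P$ has second differences at least $\eta-2\theta R-\theta$. By (7) it is convex, so Lemma 4.2 covers the last term of (8).

Consider one bracket of (8), drop the index $\nu$, and set $G'=G(1-\chi)$. Checking the cases $\chi=0$ and $\chi=1$ shows that the bracket equals

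$$G\chi\cdot H^P(1-\chi^P)+G'\cdot(1-H^P)\chi^P+G'\cdot(Q_P+\chi-\chi^P)+(1-G')\cdot Q_P.$$

In each of the four terms, the first factor is a fixed nonnegative function. In the first two, the second factor is a nonnegative function of $i+j$, so each has nonnegative rank at most $M$. For the third, $\chi$ is additive, and hence

$$Q_P+\chi-\chi^P=S_P\big(-(i+j)^2-\chi^P\big).$$

The sequence $t^2+\chi^P$ is convex, because a 0-1 sequence has second differences at least $-2$. Lemma 4.2 thus covers the third and fourth terms.

Hence $S_PF_2$ has nonnegative rank $O(RM\log^2M)$. Together with Step 1 and $d=O(L)$, this proves the lemma. ∎

### 4.2 The formulation

*Proof of Theorem 4.1.* Take a binary tree of depth $\lceil\log_2n\rceil$ with leaves $1,\dots,n$ in this order. For each internal node, form a pair of families $(\mathcal A,\mathcal B)$ as follows.

- $\mathcal A$ consists of the $k$-subsets of $[n]$ whose largest element lies in the left subtree.
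- $\mathcal B$ consists of the nonempty subsets of size at most $\gamma-k$ whose smallest element lies in the right subtree.

Add one more pair, in which $\mathcal A$ consists of all sets of size at most $k$ and $\mathcal B=\{\varnothing\}$. Within any pair, sets $A\in\mathcal A$ and $B\in\mathcal B$ are disjoint, and $|A\cup B|\le\gamma$. Every set of size at most $\gamma$ is such a union. Indeed, if it has more than $k$ elements, split it after the $k$-th and use the lowest common ancestor of $\max A$ and $\min B$.

For a set $A$, let $z(A)$ be the least power of two that is at least $2u(A)+u_0$. Let $\delta(A)=z(A)-2u(A)-u_0$, so that $0\le\delta(A)<z(A)/2$. Split both families of each pair according to the value of $z(\cdot)$, and call each resulting pair of nonempty subfamilies a *block*. At most $N$ different sets occur in the blocks, each $O(\log^2(NU))$ times.

Within a block, $z=z(A)+z(B)$ is constant and $2\le z\le8U$. List the distinct values of $\delta(A)$ increasingly as $a_i$, and those of $\delta(B)$ decreasingly as $b_j$. If $\delta(A)=a_i$ and $\delta(B)=b_j$, then

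$$f(u(A\cup B))=1-\frac{2u_0}{z}F(i,j),\tag{9}$$

with $F$ as in Lemma 4.3. Let $Y(i,j)$ be the vector of values of the nonnegative generators from that lemma. Let $\Lambda$ be the linear span of the vectors $(F(i,j),e_i,e_j,Y(i,j))$.

Each block receives its own variables $p_A\ge0$, $q_B\ge0$, $y\ge0$, and $v$, subject to the linear equations $(v,\bar p,\bar q,y)\in\Lambda$. Here $\bar p_i=\sum_{\delta(A)=a_i}p_A$ and $\bar q_j=\sum_{\delta(B)=b_j}q_B$. The blocks are linked by

$$\sum_{\text{blocks}}\sum_Ap_A=1,\qquad w\le1-\sum_{\text{blocks}}\frac{2u_0}{z}v,\qquad\sum_{\text{blocks}}\Big(\sum_Ap_Ax^A+\sum_Bq_Bx^B\Big)\le x\le\mathbf 1.\tag{10}$$

By Lemma 4.3, this system has the stated numbers of variables and inequalities.

Let $(w,x)\in\operatorname{conv}(\mathcal X)$, and take $T$ from Lemma 2.1. Represent each outcome of $T$ as $A\cup B$ in one block. In each block, let $p$ and $q$ be the resulting marginals. Define $(v,\bar p,\bar q,y)$ as the probability-weighted sum of the corresponding spanning vectors. By (9), this is a feasible solution.

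Conversely, take a feasible solution and a block. On $\Lambda$, the vectors $\bar p$ and $\bar q$ have equal sums. The northwest-corner rule therefore gives a nonnegative matrix $\mu$ with these marginals, supported on a staircase $P$. Write

$$S_PF(i,j)=F(i,j)-\alpha_i-\beta_j=\langle\lambda,Y(i,j)\rangle,\qquad\lambda\ge0.$$

This linear relation extends from the spanning vectors to $\Lambda$. Hence

$$v=\langle\alpha,\bar p\rangle+\langle\beta,\bar q\rangle+\langle\lambda,y\rangle\ge\langle\alpha,\bar p\rangle+\langle\beta,\bar q\rangle=\sum_{i,j}\mu_{ij}F(i,j).$$

Distribute each $\mu_{ij}$ over the corresponding pairs $(A,B)$ in proportion to $p_Aq_B$. Over all blocks, this defines a random set $T=A\cup B$. By (9) and (10), it satisfies the conditions of Lemma 2.1. ∎

Imposing this system for every customer, together with $x\in\{0,1\}^n$, gives an MILP formulation of the CFLPLCR. Its relaxation implies every linear inequality that is valid for a single customer, including (1) and (2).

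## 5 A matching lower bound

This section shows that the exponent in Theorem 4.1 cannot be reduced. For $\gamma\le2$, this follows from Lemma 2.2. The hull projects onto $[0,1]^n$, whose slack matrix has rank $n+1$, so at least $n$ inequalities are needed.

**Theorem 5.1.** *Fix $\gamma\ge3$ and $\delta\in(0,1)$, and let $k=\lceil\gamma/2\rceil$. For every sufficiently large $n$, there are integer utilities of magnitude $O(n^{k-1})$ with the following property. If a polyhedron $\mathcal P$ satisfies*

$$\operatorname{conv}(\mathcal X)\subseteq\mathcal P\subseteq\operatorname{conv}(\mathcal X)+(n^{-\gamma},\mathbf 0),$$

*then every extended formulation of $\mathcal P$ has size at least $n^{k-\delta}$.*

The proof uses the hyperplane separation method (see Rothvoss, 2017), with a weight function modeled on the Sherali–Adams functionals of Chan et al. (2016). Sunflowers and graphs of low-degree polynomials are familiar from monotone circuit lower bounds; see Alon and Boppana (1987), who build on work of Razborov and Andreev. Sunflowers also drive the lifting theorems of Lovett et al. (2022). Implied constants in this section depend only on $\gamma$ and $\delta$.

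### 5.1 A matrix of large nonnegative rank

Let $h=2k-1\le\gamma$, and let $p\ge2h$ be a prime. Consider the Reed–Solomon code

$$\mathcal C=\{(g(1),\dots,g(h)):\ g\in\mathbb F_p[X],\ \deg g<k\}.$$

It has $p^k$ words, and two distinct words agree in fewer than $k$ positions. A set $\mathcal Q\subseteq\mathcal C$ of at least two words is a *sunflower with kernel* $J\subseteq[h]$ if its words agree on $J$ and are pairwise different in each other position. Necessarily $|J|<k$. Set

$$\eta=\frac1{8h3^h},\qquad L=\lceil p^{\delta/(2h)}\rceil,\qquad t=\lceil2hk/\delta\rceil,$$

so that $L^t\ge p^k$. The next lemma is proved in Appendix B.

**Lemma 5.2.** *There are random functions $K_1,\dots,K_h:\mathbb F_p\to[0,H]$ on a finite probability space, with $H=O(1)$, that have the following properties. Write $K_I(c)=\prod_{i\in I}K_i(c_i)$.*

*(a) For every outcome and every $c\in\mathcal C$, some $K_i(c_i)$ is zero.*

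*(b) For each $c\in\mathcal C$, any $k$ of the variables $K_i(c_i)$ are independent, and each has mean $1$.*

*(c) Let $\mathcal Q$ be a sunflower with $L$ words and kernel $J$, and let $I\subseteq[h]\setminus J$ with $|I|<k$. With probability $1-O(L^{-t})$, the average of $K_I$ over $\mathcal Q$ lies in $[1-\eta,1+\eta]$.*

Define a matrix $Z$, with rows indexed by outcomes and columns by $\mathcal C$, through

$$Z(c)=|\{i:K_i(c_i)=0\}|-\tfrac12.$$

By (a), its entries lie in $[1/2,h]$.

**Lemma 5.3.** *If $Z$ is a sum of $R$ nonnegative matrices of rank at most one, then $R=\Omega(p^{k-\delta/2})$.*

*Proof.* Define coefficients $a_I$ by the formal expansion

$$W_0(c)=\sum_{|I|<k}\prod_{i\in I}(K_i(c_i)-1)=\sum_{|I|<k}a_IK_I(c).$$

Then $\sum_I|a_I|\le3^h$. Put $W(c)=\sum_{|I|<k}(a_I+2\eta|a_I|)K_I(c)$, so that $|W|=O(1)$.

*Step 1: $W$ is negatively correlated with $Z$.* By (b), $\mathbb EW_0(c)=1$. Multiply $W_0(c)$ by the indicator of $K_i(c_i)=0$, and take expectations in the first expansion. By (b), every term with $I\not\subseteq\{i\}$ has mean zero. Since $k\ge2$, the terms $I=\varnothing$ and $I=\{i\}$ are both present. They sum to $K_i(c_i)$, which vanishes on this event.

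Hence $\mathbb E[W_0(c)Z(c)]=-1/2$. Using $Z\le h$ and $\mathbb EK_I(c)=1$, we obtain

$$\sum_{c\in\mathcal C}\mathbb E[W(c)Z(c)]\le p^k\Big(-\frac12+2\eta h3^h\Big)=-\frac{p^k}4.\tag{11}$$

*Step 2: sunflowers.* Let $\mathcal Q$ be a sunflower with $L$ words and kernel $J$. With probability $1-O(p^{-k})$, the estimate in (c) holds for all admissible $I$ at once. Each $K_{I\cap J}$ is constant on $\mathcal Q$. Moreover, $(a+2\eta|a|)(1+\epsilon)\ge a$ whenever $|\epsilon|\le\eta\le1/2$. On this event, therefore,

$$\frac1L\sum_{c\in\mathcal Q}W(c)\ge\sum_{|I|<k}a_IK_{I\cap J}=\sum_{I\subseteq J}\prod_{i\in I}(K_i(c_i)-1)=K_J\ge0.$$

The first equality evaluates $W_0$ with $K_i$ replaced by $1$ outside $J$, and uses $|J|<k$.

*Step 3: rectangles.* The lemma of Erdős and Rado (1960) states that among more than $h!(L-1)^h$ distinct sets of size $h$, there are $L$ whose pairwise intersections all coincide. Apply it repeatedly to the sets $\{(i,c_i):i\in[h]\}$. Any $\mathcal B\subseteq\mathcal C$ then splits into sunflowers with $L$ words and $O(L^h)$ remaining words. By Step 2, every event $\mathcal E$ satisfies

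$$\sum_{c\in\mathcal B}\mathbb E[\mathbf 1_{\mathcal E}W(c)]\ge-O(L^h)-O(|\mathcal B|p^{-k})=-O(L^h).\tag{12}$$

Each summand of $Z$ has entries at most $h$. It can thus be written as $h\,\alpha\,\beta(c)$, with a random variable $\alpha\in[0,1]$ and a function $\beta:\mathcal C\to[0,1]$. Integrate (12) over the upper level sets of $\alpha$ and $\beta$. This shows that each summand contributes at least $-O(L^h)$ to the left side of (11). Hence $R=\Omega(p^k/L^h)=\Omega(p^{k-\delta/2})$. ∎

### 5.2 Construction of the utilities

*Proof of Theorem 5.1.* Choose a prime $p\le n/k^2$ with $p=\Omega(n)$. The first $k$ positions of a codeword are arbitrary and determine the others:

$$c_{k+s}=\sum_{i=1}^k\kappa_{si}c_i\qquad(s\in[k-1])$$

for some $\kappa_{si}\in\mathbb F_p$.

Create facilities $(i,v)$ for $i\in[k]$ and $0\le v<p$, and facilities $(k+s,v)$ for $s\in[k-1]$ and $0\le v<kp$. These are $k^2p\le n$ facilities. The others get utility zero and coefficient zero in all inequalities below, so we may ignore them.

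We specify the utilities as mixed-radix integers. They have $h$ *group digits* in base $\gamma+1$ and $k-1$ *check digits* in base $\gamma kp+1$. Unlisted digits are zero.

- Facility $(i,v)$ with $i\le k$ has group digit $i$ equal to $1$. Its check digit $s$ is $\kappa_{si}v\bmod p$ for every $s$.
- Facility $(k+s,v)$ has group digit $k+s$ equal to $1$ and check digit $s$ equal to $kp-v$.
- The outside utility $u_0$ has all group digits equal to $1$ and all check digits equal to $kp$.

All utilities are $O(p^{k-1})$, and adding the utilities of at most $\gamma$ facilities causes no carry. Hence a set $T$ with $|T|\le\gamma$ satisfies $u(T)=u_0$ exactly when it consists of one facility $(i,v_i)$ for each $i\in[h]$, with

$$v_{k+s}=\sum_{i=1}^k(\kappa_{si}v_i\bmod p)\qquad(s\in[k-1]).$$

Reduction modulo $p$ is a bijection from these sets to $\mathcal C$. Let $T_c$ be the set that corresponds to $c$.

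For $z\ge0$, we have the identity

$$f(z)=\frac14+\frac z{4u_0}-\frac{(z-u_0)^2}{4u_0(z+u_0)}.$$

If $z\ne u_0$ is an integer, then $z+u_0\le3u_0(z-u_0)^2$. The last fraction is then at least $\theta=1/(12u_0^2)$. For each outcome of $K_1,\dots,K_h$, consider the inequality

$$w\le\frac14+\frac1{4u_0}\sum_ju_jx_j+\theta\Bigg(\sum_{(i,v):\,K_i(v\bmod p)=0}x_{(i,v)}-1\Bigg).\tag{13}$$

Its $x$-coefficients are nonnegative. To prove it valid for $\mathcal X$, it thus suffices to check the points $(f(u(T)),x^T)$ with $|T|\le\gamma$. If $u(T)\ne u_0$, the identity gives (13). Otherwise $T=T_c$ for some $c$, and (13) follows from Lemma 5.2(a).

Since $\theta=\Omega(n^{-(2k-2)})$ and $\gamma\ge2k-1$, we have $n^{-\gamma}\le\theta/2$ for large $n$. Adding $\theta/2$ to the right side of (13) therefore makes it valid for $\mathcal P$. The slack of this inequality at the point $(1/2,x^{T_c})\in\mathcal P$ is $\theta Z(c)$.

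By Lemmas 2.2 and 5.3, every extended formulation of $\mathcal P$ has size $\Omega(n^{k-\delta/2})$. This exceeds $n^{k-\delta}$ for large $n$. ∎

## 6 Conclusions

We have given an exact formulation of the single-customer hull for every $\gamma$, and shown that its size exponent $\lceil\gamma/2\rceil$ is optimal. In particular, formulations of nearly linear size exist in general precisely when $\gamma\le2$. For $\gamma=2$, the nested inequalities describe the hull without additional variables and can be separated in linear time.

We report no computational experiments. The formulation of Section 4 has a large polylogarithmic factor and possibly dense equations, so the nested inequalities are the more direct candidate for use in branch-and-cut. We do not obtain an explicit list of facets for $\gamma\ge3$.

## Appendix A. Proof of Proposition 3.4

*Facets.* The empty set and all singletons are tight for (4), so it defines a facet. For (3), we show that an affine function $\alpha_0+\sum_j\alpha_jx_j$ that vanishes on all tight sets is zero. The sets $\{a,m\}$ and $\{a,m,j\}$ are tight for $\ell\le j\le n$, so $\alpha_j=0$ for these $j$. Put $\alpha_{n+1}=0$. Every edge, with $n+1$ removed, is tight. The numbers $\alpha_j+\alpha_0/2$ therefore sum to zero on every edge. As the graph is connected and contains a triangle, they all vanish. Taking $j=\ell$ gives $\alpha_0=0$, and hence $\alpha=0$.

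*Counting.* From now on, let $u_1>\dots>u_n>0$. By Lemma 3.3, the constant term of (3) is positive, so (3) differs from (4). The index $\ell$ is the first one with coefficient zero, or $n+1$ if there is none. The inequality thus determines $\pi$. It also determines the graph, whose edges are the pairs with $d_{ij}=0$. The triangle gives $a,m,b$, and the edges that avoid $m$ give the chain. Distinct schemes therefore give distinct facets.

For a fixed $\ell$, there are $2^s$ chains with $s$ steps, and each leaves $\ell-s-2$ choices of $m$. The number of nontrivial facets is

$$1+\sum_{\ell=3}^{n+1}\sum_{s=0}^{\ell-3}2^s(\ell-s-2)=1+\sum_{\ell=3}^{n+1}(2^{\ell-1}-\ell)=2^{n+1}-\binom{n+2}2.$$

*Comparison with (1) and (2).* Let $S$ be tight for (3), and let $i<j$ be the two smallest elements of $S^+=S\cup\{n+1,n+2\}$. Equality holds throughout (6). The strict form of Lemma 3.3(ii) gives $i<\ell$, and so $j\le n+1$. The last step of (6) then gives $j\le\ell$. By the strict forms of (i) and (iii), we conclude:

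$(*)$ The pair $\{i,j\}$ is an edge, and no other element of $S^+$ is smaller than $\ell$.

Consider a scheme with $a>1$ and $b<\ell$. Then $\ell\ge5$, and the edge $\{1,\ell\}$ is disjoint from the triangle.

Suppose that $S$ and all sets $S\cup\{t\}$ are tight. If $j<\ell$, adding a third element smaller than $\ell$ contradicts $(*)$. Thus $j=\ell$. Applying $(*)$ to the sets $S\cup\{t\}$ with $t<\ell$ shows that $i$ is adjacent to every other vertex. This creates a second triangle, namely $\{i,a,m\}$ if $i=1$ and $\{1,i,\ell\}$ otherwise. That is impossible.

Suppose instead that $S$ and all sets $S\setminus\{t\}$ are tight. Let $j'\ge\ell$ be the third smallest element of $S^+$. Removing $i$ shows that $\{j,j'\}$ is an edge, so $j'=\ell$ and $j\in S$. Removing $j$ shows that $\{i,\ell\}$ is an edge. Hence $\ell$ lies in a triangle, which contradicts $b<\ell$.

A nested inequality of the form (1) or (2) must therefore have $a=1$ or $b=\ell$. In either case, $(a,m,b,\ell)$ determines the chain, and each case has $\binom{n+1}3$ choices. Adding (4) gives the bound. ∎

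## Appendix B. Proof of Lemma 5.2

*Construction.* Let $G=\{1,\dots,\lfloor(p-1)/h\rfloor\}\subseteq\mathbb F_p$ and $\rho=|G|/p\ge1/(2h)$. No sum of $h$ elements of $G$ is zero in $\mathbb F_p$. Fix the constants

$$m=\lceil6kt(2h)^t/\eta\rceil,\qquad r=m^{h-1}.$$

For each $\tau\in[m]^h$, choose $\lambda^\tau$ uniformly from the dual code $\mathcal C^\perp$. Choose $\beta^\tau$ uniformly from $\{\beta\in\mathbb F_p^h:\sum_i\beta_i=0\}$. All choices are independent. Define

$$\chi_i^\tau(v)=\frac1\rho\,\mathbf 1[\lambda_i^\tau v+\beta_i^\tau\in G],\qquad K_i(v)=\frac1m\sum_{s=1}^m\ \prod_{\tau:\,\tau_i=s}\chi_i^\tau(v).$$

Then $0\le K_i\le H:=(2h)^r$.

*Proof of (a).* Suppose that all $K_i(c_i)$ are positive. For each $i$, choose an index $s_i$ whose product is positive, and let $\tau=(s_1,\dots,s_h)$. Then $\lambda_i^\tau c_i+\beta_i^\tau\in G$ for all $i$. These $h$ elements sum to zero, a contradiction.

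*Proof of (b).* Any $k\le h-1$ coordinates of $\beta^\tau$ are independent and uniform. For $k$ fixed positions $i$ and all $\tau$, the variables $\chi_i^\tau(c_i)$ are therefore independent with mean $1$. This gives (b).

*Proof of (c).* A nonzero word of $\mathcal C$ has at least $h-(k-1)=k$ nonzero entries. Since $|I|<k$, the projection of $\mathcal C^\perp$ onto $I$ is surjective. Hence the pairs $(\lambda_i^\tau,\beta_i^\tau)$, for $i\in I$ and $\tau\in[m]^h$, are independent and uniform on $\mathbb F_p^2$. For $i\in I$, the values $c_i$ with $c\in\mathcal Q$ are distinct. For each $\tau$, the variables $\chi_i^\tau(c_i)$ with $c\in\mathcal Q$ are thus pairwise independent with mean $1$.

Give each $c\in\mathcal Q$ weight $1$, and multiply by the factors $K_i(c_i)$ with $i\in I$, one at a time. We prove the following claim, conditionally on the earlier factors. If the current average weight $Y$ is at most $2$, then the next factor changes it by at most $\eta/k$, except with probability $O(L^{-t})$. Part (c) follows by induction.

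Let $i$ be the next position. For each $s\in[m]$, take a copy of the current weights and multiply it successively by the $r$ factors $\chi_i^\tau(c_i)$ with $\tau_i=s$. Let $Y_s$ be the final average of this copy. The new average weight is $\frac1m\sum_sY_s$.

There are $m^h$ such steps, each with a different $\tau$. Call a step *bad* if it changes the average of its copy by more than $\xi=\eta/(2kr)$. All weights are at most $H^k$. Given the preceding steps, the change has mean zero and variance at most $2hH^{2k}/L$, by pairwise independence. By Chebyshev's inequality, a step is bad with conditional probability $O(1/L)$. A union bound over the $t$-subsets of the steps shows that fewer than $t$ steps are bad, except with probability $O(L^{-t})$.

Assume that fewer than $t$ steps are bad. A copy without bad steps satisfies $|Y_s-Y|\le r\xi=\eta/(2k)$. A bad step multiplies an average by at most $2h$. Each of the remaining copies, of which there are fewer than $t$, therefore satisfies

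$$0\le Y_s\le(2h)^t(Y+r\xi)\le3(2h)^t.$$

It follows that

$$\Big|\frac1m\sum_{s=1}^mY_s-Y\Big|\le\frac\eta{2k}+\frac{3t(2h)^t}m\le\frac\eta k.$$

This proves the claim and the lemma. ∎
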